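\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\renewcommand{\d}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dg}{dg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
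\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Peng's Maximum Principle for Systems with Diagonal Linear Fractional Noise of Divergence Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a maximum principle of Peng's type for a multidimensional system driven by a Brownian motion and by fractional Brownian motions, the latter in the extended divergence sense. The Hurst parameters are arbitrary in $(0,1)\setminus\{1/2\}$, the two kinds of noise may be correlated, and the control set need not be convex. The control enters the drift and the Brownian diffusion coefficient, both of which may couple all components of the state. The fractional coefficients are uncontrolled and linear, with matrices that are diagonal in a fixed real basis. These matrices are constant, or depend on time subject to a regularity and a separation condition. In contrast with the scalar, the Brownian and the pathwise theories, the second-order adjoint equation has to be projected onto block-diagonal matrices. An example shows that the variational inequality is false with the classical terminal condition.
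\end{abstract}

\section{Introduction}

This paper concerns necessary conditions for the optimal control of the $\R^n$-valued equation
\begin{equation}\label{state}
\left\{
\begin{array}{l}
\displaystyle \d X_t=\sum_{j=1}^m A_j(t)X_t\,\d B^j_t+\sum_{l=1}^d\beta^l(t,X_t,u_t)\,\d W^l_t+b(t,X_t,u_t)\,\d t,\quad t\in[0,T],\\
X_0=x_0,
\end{array}\right.
\end{equation}
where the cost to be minimized is
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X_T)+\int_0^Tf(t,X_t,u_t)\,\d t\Big].
\end{equation}
Here $W$ is a Brownian motion and $B^j$ is a fractional Brownian motion with Hurst parameter $H_j\ne1/2$, possibly correlated with $W$. The fractional integral is the extended divergence of Cheridito and Nualart \cite{CN} and Le\'on and Nualart \cite{LN}.

Without fractional noise, the maximum principle for a nonconvex control set is due to Peng \cite{P}. Buckdahn and Jing \cite{BJ} extended it to (\ref{state}) for a scalar state, bounded coefficients, and one fractional Brownian motion with $H<1/2$ that is independent of the Brownian noise. They remove the fractional term by the anticipative Girsanov transformation of \cite{Bu} (see also \cite{JM,JL}), which leaves a classical problem with random coefficients. Other control problems with divergence integrals were studied by Biagini \textit{et al.} \cite{BHOS}, who gave sufficient conditions for $H>1/2$, by Hu and Zhou \cite{HZ} in the scalar linear-quadratic case, and in \cite{BJ2} for mean-field equations with $H>1/2$.

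For systems, Peng's principle has been extended with pathwise integrals in place of the divergence. Zheng and Hu \cite{ZH} single out the scalar state as a critical assumption of \cite{BJ} and observe that the Girsanov reduction is not available in their setting. They use Young and rough integrals, for $H>1/3$ and matrices that generate a nilpotent Lie algebra. Horst and Zhang \cite{HoZ} treat affine rough coefficients, and Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} treat nonlinear ones, for drivers of H\"older exponent above $1/3$. In these works the second-order adjoint process is a full matrix which, in the original coordinates, ends at the Hessian of $\Phi$. These results do not apply to (\ref{state}), because the pathwise integral and the divergence differ by a term involving the Malliavin derivative of the state, and hence of the control. Uncontrolled quasilinear systems of divergence type with $H>1/2$ were studied by Scorolli \cite{S}, who, following \cite{LS}, related them to semilinear hyperbolic systems.

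Our main result, Theorem \ref{thm:max}, is the maximum principle for (\ref{state}) in any dimension, for all $H_j\neq1/2$, with correlated noises, and with random $C^2$ coefficients $b,\beta$ of linear growth and $f,\Phi$ of quadratic growth. We assume that the $A_j(t)$ are diagonal in a fixed basis; see (H1) for the conditions on their time dependence. The theorem contains the maximum principle of \cite{BJ}, but for systems it takes a new form. Let $\Pi_1,\dots,\Pi_r$ be the projections onto the joint eigenspaces of the $A_j$. Then both the generator and the terminal value of the second-order adjoint equation are compressed by the map
\[
M\longmapsto\sum_{\alpha=1}^r\Pi_\alpha M\Pi_\alpha .
\]
No such compression occurs for $H=1/2$, and Proposition \ref{prop:ex} shows that for $H\neq1/2$ the classical terminal value cannot be kept. For constant matrices our structural assumption cannot be relaxed: without it, even a linear state equation fails, for some bounded control, to have a solution with all moments (Proposition \ref{prop:nec}).

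There are two difficulties. First, each eigenspace has its own Girsanov transformation, so the transformed equation links the values of the unknown at different points of the Wiener space. The $N$-th Picard iterate involves shifts of size $O(N^\theta)$ with $\theta<1/2$, and we show that this suffices for convergence. Second, the second variation of the cost is nonlocal in $\omega$, so the usual spike variation does not give a pointwise inequality. We therefore place the spike on a rapidly oscillating event determined by the past. Because the noise has memory, such an event makes the blocks of the first variation rotate at all later times. The rotations can be chosen so that products of different blocks average to zero. This cancellation resembles the secular averaging used for open quantum systems \cite{D}.

Section 2 introduces the noises, the divergence and the Girsanov transformations. Section 3 derives the variational inequality and the maximum principle. Section 4 compares the result with the scalar and Brownian cases. The longer proofs are collected in the Appendix.

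\section{Preliminaries}

\subsection{General Setting and Fractional Brownian Motion}

Let $W$ be the coordinate process on $\Omega=C_0([0,T];\R^d)$ under the Wiener measure $\PP$, and let $(\F_t)$ be its augmented filtration. We write $\|\cdot\|_a$ for the norm of $L^a=L^a(\Omega)$. For $1<a<\infty$, let $\cM^a$ and $\cS^a$ be the spaces of progressively measurable processes with finite norms
\[
\|\varphi\|_{\cM^a}=\Big(\int_0^T\|\varphi_t\|_a^2\,\d t\Big)^{1/2},\qquad \|\varphi\|_{\cS^a}=\sup_{0\le t\le T}\|\varphi_t\|_a .
\]
We set $\cM^{2+}=\bigcup_{a>2}\cM^a$, $\cM^{2-}=\bigcap_{a<2}\cM^a$, $L^{2-}=\bigcap_{a<2}L^a$ and $\cS^{\infty-}=\bigcap_a\cS^a$. For $h$ in $\hh=L^2(0,T;\R^d)$, put $W(h)=\int_0^Th\cdot\d W$ and $\cE(h)=\exp(W(h)-|h|^2/2)$. Matrices carry the trace inner product, and the constant $C$ may change from line to line.

Let $K_H(t,s)$, vanishing for $s\ge t$, be the usual Volterra kernel of fractional Brownian motion, so that
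\[
\int_0^TK_H(t,x)K_H(s,x)\,\d x=R_H(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
Throughout the paper, $H_1,\dots,H_m\in(0,1)\setminus\{1/2\}$, the unit vectors $\rho_1,\dots,\rho_m\in\R^d$ are linearly independent, and
\[
B^j_t=\int_0^tK_{H_j}(t,s)\,\rho_j\cdot\d W_s .
\]
The independent noises of \cite{BJ} correspond to $d=2$, $m=1$, $\rho_1=(0,1)$ and $\beta^2=0$. If $d=m=1$, the same Brownian motion drives the It\^o integral and generates $B$.

We use the following standard facts (\cite[Section 5.1]{N}, \cite{PT}). The map $1_{[0,t]}\mapsto K_H(t,\cdot)$, extended linearly to step functions, is closable in $L^2(0,T)$. Its closure $\K_H$ is bounded if $H>1/2$. If $H<1/2$, its domain is the space of Wiener integrands, which contains the functions of bounded variation. In both cases $\K_Hg$ vanishes on $(t,T]$ whenever $g$ does, and, with $g$ extended by zero,
\begin{equation}\label{spec}
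\|\K_Hg\|^2_{L^2(0,T)}=c_H\int_\R|\hat g(\xi)|^2|\xi|^{1-2H}\,\d\xi .
\end{equation}
Put $\K g=\sum_j\rho_j\K_{H_j}g_j$. This is a closed, densely defined operator from $L^2(0,T;\R^m)$ to $\hh$, so the domain $\cD$ of $\K^*$ is dense in $\hh$. Let $\cD_t$ be the set of $k\in\cD$ that vanish on $(t,T]$.

The memory of the noise enters through the next lemma, which is false for $H=1/2$. It is a one-dimensional analogue of the Runge approximation property of the fractional Laplacian \cite{DSV,GSU}.

\begin{lemma}\label{lem:runge}
For $0<t<T$, the restrictions of $\K^*k$, $k\in\cD_t$, to $(t,T)$ are dense in $L^2(t,T;\R^m)$.
\end{lemma}

\begin{proof}
Fix $j$, write $H=H_j$, and choose $\rho'\in\R^d$ with $\rho'\cdot\rho_i=\delta_{ij}$ for all $i$. For $\varphi\in C_c^\infty(0,t)$ set $k=-\rho'\int\varphi'(x)K_H(x,\cdot)\,\d x$. With $(e_i)$ the standard basis of $\R^m$,
\[
\la k,\K(e_i1_{[0,s]})\ra=-\delta_{ij}\int\varphi'(x)R_H(x,s)\,\d x .
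\]
Since $\int\varphi'=0$, this is a $C^1$ function of $s\in[0,T]$, and it vanishes at $0$. Step functions form a core for $\K$, so $k\in\cD_t$. Differentiation gives
\[
(\K^*k)(s)=H(2H-1)\,e_j\int\varphi(x)(s-x)^{2H-2}\,\d x,\qquad s>t.
\]
If $g$ is orthogonal to all these functions on $(t,T)$, then $x\mapsto\int_t^Tg_j(s)(s-x)^{2H-2}\d s$ vanishes on $(0,t)$. This function is smooth on $(-\infty,t)$, and its derivatives at $0$ give $\int_t^Tg_j(s)s^{2H-2}s^{-N}\d s=0$ for all $N\ge0$. Polynomials in $1/s$ are dense in $C[t,T]$, so $g_j=0$.
\end{proof}

\subsection{Extended Divergence Operator}

A smooth functional is a random variable $F=\phi(W(k_1),\dots,W(k_N))$, where $k_i\in\cD$, and $\phi$ is smooth and has polynomial growth together with all its derivatives. Its Malliavin derivative is $DF=\sum_i\partial_i\phi(W(k_1),\dots,W(k_N))k_i$.

\begin{definition}
A process $w\in L^2(\Omega\times[0,T];\R^m)$ has the extended divergence $\delta^B(w)\in L^2$ if, for all smooth functionals $F$,
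\begin{equation}\label{div}
\E[F\,\delta^B(w)]=\E\int_0^T(\K^*DF)(s)\cdot w_s\,\d s .
\end{equation}
The sum $\sum_j\int_0^tw^j_s\,\d B^j_s$ stands for $\delta^B(w1_{[0,t]})$.
\end{definition}

It is equivalent to require (\ref{div}) for $F=\cE(k)$, $k\in\cD$; compare \cite{Be}. In one direction, sum the exponential series. In the other, analytic continuation gives (\ref{div}) for $F=e^{\ii W(k)}$, Fourier inversion gives it for $\phi\in C_c^\infty$, and truncation gives the general case.

By a solution of (\ref{state}) we mean a process $X\in\cS^2$ such that, for every $t$, the divergence over $[0,t]$ exists in each row and the integrated equation holds a.s.

\subsection{Girsanov Transformations}

Our assumption on the fractional coefficients is the following.

\medskip
\noindent\textbf{(H1)} $A_j(t)=\sum_{\alpha=1}^r\sigma_\alpha^j(t)\Pi_\alpha$, where $\Pi_1,\dots,\Pi_r$ are orthogonal projections of $\R^n$ whose sum is the identity, and the functions $\sigma_\alpha\in L^2(0,T;\R^m)$ satisfy:
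\begin{itemize}
\item[(a)] $\sigma_11_{[0,t]}$ is in the domain of $\K$ for every $t$, and $\sup_t|\K(\sigma_11_{[0,t]})|<\infty$;
\item[(b)] for $\alpha\ne\gamma$, the difference $\sigma_\alpha-\sigma_\gamma$ has bounded variation, and there is no nonempty open interval on which it vanishes a.e.
\end{itemize}

For $n=m=1$ this is the hypothesis of \cite{BJ}. Constant matrices that are simultaneously diagonalizable over $\R$ satisfy (H1) after a linear change of the state variable; the $\sigma_\alpha$ are then their distinct joint eigenvalues. Put
\[
h^\alpha_t=\K(\sigma_\alpha1_{[0,t]}),\qquad\kappa^\alpha_t=\cE(h^\alpha_t),\qquad\theta=\max_j(\tfrac12-H_j)^+<\tfrac12 .
\]

\begin{lemma}\label{lem:growth}
Under (H1) there is a constant $C$ such that, for all $N\ge1$, all $T\ge s_0\ge\dots\ge s_N\ge0$ and all $\alpha_1,\dots,\alpha_N$,
\[
\Big|\sum_{i=1}^N\big(h^{\alpha_i}_{s_{i-1}}-h^{\alpha_i}_{s_i}\big)\Big|\le CN^\theta .
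\]
\end{lemma}

\begin{proof}
The sum equals $h^1_{s_0}-h^1_{s_N}+\K g$ with $g=\sum_i(\sigma_{\alpha_i}-\sigma_1)1_{(s_i,s_{i-1}]}$. The function $g$ is bounded by $C$, which settles the components with $H_j>1/2$. Its total variation is at most $CN$, so $|\hat g(\xi)|\le CN/|\xi|$. For $H_j<1/2$, splitting (\ref{spec}) at $|\xi|=N$ gives $\|\K_{H_j}g_j\|^2\le CN^{1-2H_j}$.
\end{proof}

In particular $t\mapsto h^\alpha_t$ is bounded. It is weakly continuous, and hence Borel, because
\begin{equation}\label{phase}
\la h^\alpha_t,k\ra=\int_0^t\sigma_\alpha\cdot\K^*k\,\d s,\qquad k\in\cD .
\end{equation}

For $h\in\hh$ let $\tau_hF(\omega)=F(\omega+\int_0^\cdot h\,\d s)$. The Girsanov theorem states that $\E[\tau_hF]=\E[\cE(h)F]$. For $\nu\in\{1,2\}$ define
\[
G^\nu_hF=\cE(h)^\nu\,\tau_{-h}F .
\]
These operators preserve positivity, and $G^\nu_hG^\nu_k=G^\nu_{h+k}$. The Girsanov theorem and H\"older's inequality give, for $1\le a<c<\infty$ and $\mu\in\R$,
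\begin{align}
\|G^\nu_hF\|_a&=e^{\nu(\nu a-1)|h|^2/2}\,\|\tau_{(\nu a-1)h}F\|_a,\label{norm}\\
\|\cE(h)^\mu\tau_{\pm h}F\|_a&\le e^{C|h|^2}\|F\|_c,\qquad C=C(a,c,\mu).\label{holder}
\end{align}

The block-diagonal part of an $n\times n$ matrix $M$ is
\[
\dg M=\sum_\alpha\Pi_\alpha M\Pi_\alpha .
\]
Let $V_1=\R^n$, and let $V_2$ be the space of real symmetric matrices with $M=\dg M$. The $\Pi_\alpha$ act on both spaces by left multiplication. For a $V_\nu$-valued random variable $F$, set
\[
\cG^\nu_tF=\sum_\alpha G^\nu_{h^\alpha_t}\Pi_\alpha F,\qquad
\T^\nu_tF=\sum_\alpha\tau_{h^\alpha_t}\big((\kappa^\alpha_t)^{\nu-1}\Pi_\alpha F\big).
\]
Then $\E\la F',\cG^\nu_tF\ra=\E\la\T^\nu_tF',F\ra$. By (\ref{holder}), these operators and their inverses are bounded from $L^c$ to $L^a$ for $a<c$, uniformly in $t$. They preserve $\F_t$-measurability, since $h^\alpha_t$ vanishes after $t$. We always take progressively measurable versions, so that they act as bijections of each of $\cM^{2+}$, $\cM^{2-}$ and $\cS^{\infty-}$.

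\section{Variational Inequality and the Maximum Principle}

\subsection{The Stochastic Control Problem}

The control set $U$ is an arbitrary nonempty subset of a Euclidean space. The set $\mathcal U_{ad}$ of admissible controls consists of the $U$-valued processes in $\cS^{\infty-}$; no Malliavin differentiability is required. A control is optimal if it minimizes (\ref{cost}) over $\mathcal U_{ad}$. To shorten formulas we write
\[
W^0_t=t,\qquad\beta^0=b,\qquad\beta=(\beta^0,\dots,\beta^d).
\]

\noindent\textbf{(H2)} The functions $\beta$ and $f$ are progressively measurable in $(t,\omega)$, continuous in $(x,u)$, and $C^2$ in $x$. The function $\Phi$ is $\F_T$-measurable in $\omega$ and $C^2$ in $x$. The derivatives $\beta_x,\beta_{xx},f_{xx},\Phi_{xx}$ are bounded. For some $\Lambda\in\cS^{\infty-}$ and some $C$,
\[
|\beta(t,0,u)|+|f(t,0,u)|+|f_x(t,0,u)|\le\Lambda_t(1+|u|)^C,\qquad|\Phi(0)|+|\Phi_x(0)|\le\Lambda_T .
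\]

\subsection{Main Results}

Hypotheses (H1) and (H2) are in force throughout this subsection. Theorem \ref{thm:state} and Lemmas \ref{lem:fwd}--\ref{lem:avg} are proved in the Appendix.

For a $V_\nu^{d+1}$-valued process $g=(g^0,\dots,g^d)\in\cM^{2+}$, define
\[
(\cI^\nu g)_t=\cG^\nu_t\sum_{l=0}^d\int_0^t(\cG^\nu_s)^{-1}g^l_s\,\d W^l_s .
\]
Only Lebesgue and It\^o integrals occur in this formula.

\begin{theorem}\label{thm:state}
For every $u\in\mathcal U_{ad}$, equation (\ref{state}) has a solution $X\in\cS^{\infty-}$, and it is unique in $\bigcup_{a>2}\cS^a$. It is characterized by
\begin{equation}\label{mild}
X=\cG^1x_0+\cI^1\beta(\cdot,X,u).
\end{equation}
\end{theorem}

When $r>1$, the transformations in (\ref{mild}) do not cancel, and the usual Gronwall argument is not available. The next lemma replaces it.

\begin{lemma}\label{lem:fwd}
Let $\nu\in\{1,2\}$ and $2\le a<c<\infty$. Then $\cI^\nu:\cM^c\to\cS^a$ is bounded. Let $\phi(t,\omega,\cdot):V_\nu\to V_\nu^{d+1}$ be progressively measurable and uniformly Lipschitz, with $\phi(\cdot,0)\in\cM^c$, and let $y_0\in V_\nu$. Then the equation $Y=\cG^\nu y_0+\cI^\nu\phi(\cdot,Y)$ has a unique solution in $\cM^{2+}$, and
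\[
\|Y\|_{\cS^a}\le C\big(|y_0|+\|\phi(\cdot,0)\|_{\cM^c}\big).
\]
The constant depends on $\phi$ only through its Lipschitz constant. The same holds on the complexification of $V_\nu$.
\end{lemma}

As in \cite{P,BJ}, the adjoint processes are constructed by representing a linear functional.

\begin{lemma}\label{lem:bwd}
Let $L=(L^0,\dots,L^d)$ be bounded progressively measurable processes of linear maps of $V_\nu$. Let $\xi\in L^{2-}$ and $\eta\in\cM^{2-}$ be $V_\nu$-valued. Then the equation
\begin{equation}\label{bwd}
-\d(\T^\nu_tq^0_t)=\T^\nu_t\Big(\eta_t+\sum_{l=0}^d(L^l_t)^*q^l_t\Big)\d t-\sum_{l=1}^d\T^\nu_tq^l_t\,\d W^l_t,\qquad q^0_T=\xi,
\end{equation}
has a unique solution $q=(q^0,\dots,q^d)$ such that
\begin{equation}\label{class}
q\in\cM^{2-},\qquad\sup_t|\T^\nu_tq^0_t|+\sum_{l=1}^d\Big(\int_0^T|\T^\nu_tq^l_t|^2\d t\Big)^{1/2}\in L^{2-}.
\end{equation}
If $g\in\cM^{2+}$ and $Y\in\cM^{2+}$ solves $Y=\cI^\nu(LY+g)$, then
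\begin{equation}\label{dual}
\E\Big[\la\xi,Y_T\ra+\int_0^T\la\eta_t,Y_t\ra\,\d t\Big]=\E\int_0^T\sum_{l=0}^d\la q^l_t,g^l_t\ra\,\d t .
\end{equation}
\end{lemma}

From now on $u$ is an optimal control and $X$ is its state. The Hamiltonian is
\[
\cH(t,x,u,q)=f(t,x,u)+\sum_{l=0}^d\la q^l,\beta^l(t,x,u)\ra .
\]
Derivatives written without arguments are evaluated along $(X,u,q)$. The first-order adjoint process $q=(p,q^1,\dots,q^d)$ is defined by
\begin{equation}\label{adj1}
-\d(\T^1_tp_t)=\T^1_t\cH_x\,\d t-\sum_{l=1}^d\T^1_tq^l_t\,\d W^l_t,\qquad p_T=\Phi_x(X_T).
\end{equation}
The second-order adjoint process $Q=(P,Q^1,\dots,Q^d)$ has block-diagonal symmetric components and is defined by
\begin{equation}\label{adj2}
\left\{
\begin{aligned}
-\d(\T^2_tP_t)={}&\T^2_t\dg\Big(b_x^\top P_t+P_tb_x+\sum_{l=1}^d\big((\beta^l_x)^\top P_t\beta^l_x+(\beta^l_x)^\top Q^l_t+Q^l_t\beta^l_x\big)+\cH_{xx}\Big)\d t\\
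&-\sum_{l=1}^d\T^2_tQ^l_t\,\d W^l_t,\\
P_T={}&\dg\Phi_{xx}(X_T).
\end{aligned}\right.
\end{equation}
We also write $q^0=p$ and $Q^0=P$. Both equations have the form (\ref{bwd}). For the first, take $L=\beta_x$ and $\eta=f_x$. For the second, take $\eta=\dg\cH_{xx}\in\cM^{2-}$ and $L^l=\dg\circ\cL^l$, where
\[
\cL^0M=b_xM+Mb_x^\top+\sum_{l=1}^d\beta^l_xM(\beta^l_x)^\top,\qquad\cL^lM=\beta^l_xM+M(\beta^l_x)^\top\quad(l\ge1).
\]
Hence both are uniquely solvable in the class (\ref{class}). In particular $p,P\in\cS^a$ for all $a<2$.

\medskip
We now perturb the control. Fix $v\in\mathcal U_{ad}$ and $t_0\in(0,T)$, and let $I_\ep=(t_0,t_0+\ep]\subset[0,T]$. For $\Gamma\in\F_{t_0}$, let $u^{\ep,\Gamma}$ equal $v$ on $I_\ep\times\Gamma$ and $u$ elsewhere. Set
\[
\delta\beta_t=\beta(t,X_t,v_t)-\beta(t,X_t,u_t),\qquad\delta\cH_t=\cH(t,X_t,v_t,q_t)-\cH(t,X_t,u_t,q_t),\qquad g^\ep=1_{I_\ep}\delta\beta .
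\]
For a bounded, complex, $\F_{t_0}$-measurable $\chi$, let $y[\chi]$ be the solution of $y=\cI^1(\beta_xy+\chi g^\ep)$. Consider the Hermitian form
\[
\cQ(y)=\E\Big[y_T^*\Phi_{xx}y_T+\int_0^Ty_t^*\cH_{xx}y_t\,\d t\Big].
\]
Lemma \ref{lem:fwd}, H\"older's inequality and $\cH_{xx}\in\cM^{3/2}$ give
\begin{equation}\label{ybound}
\|y[\chi]\|_{\cS^a}\le C_a\sqrt\ep\,\|\chi\|_{2a}\quad(a\ge2),\qquad|\cQ(y)|\le C\|y\|^2_{\cS^6}.
\end{equation}

\begin{lemma}\label{lem:exp}
As $\ep\to0$, uniformly in $\Gamma\in\F_{t_0}$,
\[
J(u^{\ep,\Gamma})-J(u)=\E\Big[1_\Gamma\int_{I_\ep}\delta\cH_t\,\d t\Big]+\frac12\cQ(y[1_\Gamma])+o(\ep).
\]
\end{lemma}

In the Brownian case one has $y[\chi]=\chi\,y[1]$. This fails here, and the next lemma gives the substitute for exponential $\chi$. For $\psi\in L^2(t_0,T;\R^m)$, extended by zero to $[0,T]$, define the deterministic unitary matrices
\[
R^\psi_t=\sum_\alpha\exp\Big(-\ii\int_0^t\sigma_\alpha\cdot\psi\,\d s\Big)\Pi_\alpha .
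\]

\begin{lemma}\label{lem:twist}
The equation
\begin{equation}\label{twist}
y^\psi=R^\psi\,\cI^1\big((R^\psi)^{-1}(\beta_xy^\psi+g^\ep)\big)
\end{equation}
has a unique solution in $\cM^{2+}$. For $a\ge2$, the map $\psi\mapsto y^\psi\in\cS^a$ is continuous, and $\|y^\psi\|_{\cS^a}\le C_a\sqrt\ep$ with $C_a$ independent of $\psi$. If $k\in\cD_{t_0}$ and $\psi$ is the restriction of $\K^*k$ to $(t_0,T)$, then
\[
y[e^{\ii W(k)}]=e^{\ii W(k)}y^\psi .
\]
\end{lemma}

Averaging over $\psi$ turns the nonlocal form $\cQ$ into the local form given by $P$.

\begin{lemma}\label{lem:avg}
There are probability measures $\mathfrak m_N$, $N\ge1$, on $L^2(t_0,T;\R^m)$ such that, for all integers $\mu\ne0$,
\[
\Big|\int\cQ(y^{\mu\psi})\,\mathfrak m_N(\d\psi)-\E\int_{I_\ep}\sum_{l=1}^d\la P_t\delta\beta^l_t,\delta\beta^l_t\ra\,\d t\Big|\le CN^{-1/2}+o(\ep).
\]
The constant $C$ and the term $o(\ep)$ do not depend on $N$ or $\mu$.
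\end{lemma}

We can now derive the variational inequality. Fix $\lambda\in(0,1)$. Let $\phi$ be the $2\pi$-periodic extension of the indicator of $[0,2\pi\lambda)$, with Fourier coefficients $\hat\phi_\mu$. Then $\hat\phi_0=\lambda$ and $\sum_{\mu\ne0}|\hat\phi_\mu|^2=\lambda-\lambda^2$. For $k\in\cD_{t_0}$,
\begin{equation}\label{parseval}
\frac1{2\pi}\int_0^{2\pi}\cQ\big(y[\phi(W(k)+\vartheta)]\big)\,\d\vartheta=\sum_{\mu\in\Z}|\hat\phi_\mu|^2\,\cQ\big(y[e^{\ii\mu W(k)}]\big).
\end{equation}
Indeed, this holds by orthogonality when $\phi$ is replaced by a trigonometric polynomial, and by (\ref{ybound}) both sides are continuous in $\phi$ for the norm of $L^{12}(0,2\pi)$.

Apply Lemma \ref{lem:exp} to $\Gamma=\{\phi(W(k)+\vartheta)=1\}$ and average over $\vartheta$. The optimality of $u$, (\ref{parseval}) and Lemma \ref{lem:twist} give
\begin{equation}\label{allpsi}
\lambda\,\E\int_{I_\ep}\delta\cH_t\,\d t+\frac12\sum_{\mu\in\Z}|\hat\phi_\mu|^2\,\cQ(y^{\mu\psi})\ge o(\ep)
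\end{equation}
for $\psi=\K^*k|_{(t_0,T)}$, with a remainder that does not depend on $k$. For fixed $\ep$ the left side is continuous in $\psi$. By Lemma \ref{lem:runge}, (\ref{allpsi}) therefore holds for every $\psi\in L^2(t_0,T;\R^m)$, with the same remainder. Integrating against $\mathfrak m_N$ and letting $N\to\infty$, we obtain
\begin{equation}\label{lambda}
\lambda\,\E\int_{I_\ep}\delta\cH_t\,\d t+\frac{\lambda^2}2\cQ(y[1])+\frac{\lambda-\lambda^2}2\,\E\int_{I_\ep}\sum_{l=1}^d\la P_t\delta\beta^l_t,\delta\beta^l_t\ra\,\d t\ge o(\ep).
\end{equation}
Put
\[
\Theta^v_t=\delta\cH_t+\frac12\sum_{l=1}^d\la P_t\delta\beta^l_t,\delta\beta^l_t\ra .
\]
The coefficient of $\lambda^2$ in (\ref{lambda}) is $O(\ep)$, by (\ref{ybound}) and $P\in\cS^{3/2}$. Divide by $\lambda\ep$, let $\ep\to0$, and then let $\lambda\to0$. This gives
\[
\liminf_{\ep\to0}\frac1\ep\int_{t_0}^{t_0+\ep}\E[\Theta^v_t]\,\d t\ge0\qquad\text{for every }t_0\in(0,T).
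\]
By Lebesgue's differentiation theorem, $\E[\Theta^v_t]\ge0$ for a.e.\ $t$. Given a point $w\in U$, apply this to the control $v$ that equals $w$ on $\{\Theta^w<0\}$ and $u$ elsewhere. Then $\Theta^v=\min(\Theta^w,0)$, so $\Theta^w\ge0$, $\d t\otimes\d\PP$-a.e. Since $U$ is separable and $\Theta^w$ is continuous in $w$, one null set serves for all $w$. We have proved our main result.

\begin{theorem}\label{thm:max}
In the setting of Section 2.1, assume (H1) and (H2). Let $u$ be an optimal control for (\ref{state})--(\ref{cost}), with state $X$. Then the adjoint equations (\ref{adj1}) and (\ref{adj2}) have unique solutions in the class (\ref{class}). Moreover, $\d t\otimes\d\PP$-a.e., for all $w\in U$,
\begin{equation}\label{vi}
\begin{aligned}
&\cH(t,X_t,w,q_t)-\cH(t,X_t,u_t,q_t)\\
&\quad+\frac12\sum_{l=1}^d\Big\la P_t\big(\beta^l(t,X_t,w)-\beta^l(t,X_t,u_t)\big),\ \beta^l(t,X_t,w)-\beta^l(t,X_t,u_t)\Big\ra\ge0 .
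\end{aligned}
\end{equation}
\end{theorem}

\section{Comparison with the Classical Case and Conclusion}

If all $A_j$ vanish, then $r=1$, the maps $\dg$ and $\T^\nu$ are identities, and Theorem \ref{thm:max} is Peng's theorem. Linear noise terms with $H=1/2$ and arbitrary matrices can always be included in $\beta$.

Next consider the setting of \cite{BJ}, where $n=r=1$. Since $\tau_{h_t}$ is multiplicative, (\ref{adj1}) and (\ref{adj2}) are ordinary linear backward equations for $\bar p_t=\tau_{h_t}p_t$ and $\bar P_t=\tau_{h_t}(\kappa_tP_t)$. They are the two adjoint equations of \cite{BJ}, whose orthogonal martingales are our integrals against $W^2$. Square integrability follows in this case from the usual estimates for linear backward equations. Applying $\tau_{h_t}$ to (\ref{vi}) and dividing by $\tau_{h_t}\kappa_t$ gives the variational inequality of \cite{BJ}, with the coefficient $(\tau_{h_t}\kappa_t)^{-2}\bar P_t$ in the quadratic term.

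The compression appears as soon as $r=2$. Let $d=2$, $m=1$, $\rho_1=(0,1)$ and $U=\{0,1\}$. For a sign $\varsigma=\pm1$ and a process $c\in\cS^{\infty-}$, consider
\begin{equation}\label{example}
\begin{gathered}
\d X^1_t=X^1_t\,\d B_t+\varsigma u_t\,\d W^1_t,\qquad\d X^2_t=u_t\,\d W^1_t,\qquad X_0=0,\\
J(u)=\E\Big[X^1_TX^2_T+\int_0^Tc_tu_t\,\d t\Big].
\end{gathered}
\end{equation}
For $u\equiv0$ we have $X=0$ and $q=0$. Also $P=0$, because $\dg\Phi_{xx}=0$. Thus (\ref{vi}) reads $c\ge0$, whereas Peng's inequality for a Brownian $B$ reads $c+\varsigma\ge0$. The process $c$ affects neither the dynamics nor any $x$-derivative of the costs, so it does not enter the data of the adjoint equations.

\begin{proposition}\label{prop:ex}
Consider (\ref{example}) with $H\ne1/2$.
\begin{itemize}
\item[(i)] If $\varsigma=1$, then $u\equiv0$ is optimal if and only if $c\ge0$ a.e., that is, if and only if (\ref{vi}) holds.
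\item[(ii)] Let $\varsigma=-1$, and let $\tilde P$ be any matrix-valued process such that $\tilde P_t\to\Phi_{xx}$ in probability as $t\to T$. Then there is $c\in\cS^{\infty-}$ for which $u\equiv0$ is optimal but (\ref{vi}) fails with $\tilde P$ in place of $P$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $h_t=\K1_{[0,t]}$ and $\ell_t=(h_T-h_t)1_{[0,t]}$. For $k\in\cD_t$ we have $\la\ell_t,k\ra=\int_t^T\K^*k\,\d s$, so Lemma \ref{lem:runge} shows that $\ell_t\neq0$ for $0<t<T$. By Theorem \ref{thm:state}, $X^1_T=\varsigma G^1_{h_T}\int_0^TG^1_{-h_t}u_t\,\d W^1_t$. The shifts act only on $W^2$, so the It\^o isometry gives
\[
\E[X^1_TX^2_T]=\varsigma\int_0^T\E\big[(G^1_{-h_t}u_t)(\tau_{h_T}u_t)\big]\d t=\varsigma\int_0^T\E[u_t\,\tau_{h_T-h_t}u_t]\,\d t .
\]
Since $u$ is adapted, it follows that
\[
J(u)=\int_0^T\E\big[c_tu_t+\varsigma\,u_t\,\tau_{\ell_t}u_t\big]\d t .
\]
In (i), sufficiency is now evident, and necessity is Theorem \ref{thm:max}.

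For (ii), define for $N\in\Z$ and $0<t<T$
\[
S^N_t=\big\{N\le W(\ell_t)/|\ell_t|^2<N+1\big\},\qquad c^N_t=1-1_{S^N_t}+\cE(\ell_t)1_{S^{N+1}_t}.
\]
Then $c^N\in\cS^{\infty-}$ and $\tau_{-\ell_t}1_{S^N_t}=1_{S^{N+1}_t}$. For every control,
\[
\E[u_t\,\tau_{\ell_t}u_t]\le\E[(1-1_{S^N_t})u_t]+\E[1_{S^N_t}\tau_{\ell_t}u_t]=\E[c^N_tu_t].
\]
Hence $u\equiv0$ is optimal for each $c^N$. Let $e=(-1,1)^\top$. If (\ref{vi}) held with $\tilde P$ for all $N$, we would have $c^N_t+\frac12\la\tilde P_te,e\ra\ge0$ a.e. But $c^N_t=0$ on $S^N_t$, and these sets cover $\Omega$. So $\la\tilde P_te,e\ra\ge0$ a.e., which contradicts $\la\Phi_{xx}e,e\ra=-2$.
\end{proof}

Finally, for constant matrices Theorem \ref{thm:max} covers every choice of $A_1,\dots,A_m$ for which the existence statement of Theorem \ref{thm:state} can hold. The next proposition is modelled on the characterization of hyperbolic systems that are well posed in $L^a$, $a\ne2$, due to Brenner \cite{Br}; see also \cite{GR}. It is proved in the Appendix.

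\begin{proposition}\label{prop:nec}
In the setting of Section 2.1, let $A_1,\dots,A_m$ be constant real matrices. Suppose that
\[
\d X_t=\sum_jA_jX_t\,\d B^j_t+u_t\,\d t,\qquad X_0=0,
\]
has a solution in $\cS^{\infty-}$ for every bounded, progressively measurable, $\R^n$-valued $u$. Then $A_1,\dots,A_m$ are simultaneously diagonalizable over $\R$.
\end{proposition}

Thus the scalar principle of \cite{BJ} extends to systems satisfying (H1), provided the second-order adjoint equation is compressed to the joint eigenspaces. Fractional coefficients that are nonlinear or depend on the control are not treated here.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:fwd}]
We omit the superscript $\nu$.

\textbf{Step 1: one integration.} For $h\in\hh$, $l\ge1$ and $w\in\cM^2$,
\[
\tau_h\int_0^tw_s\,\d W^l_s=\int_0^t\tau_hw_s\,\d W^l_s+\int_0^t(\tau_hw_s)\,h^l(s)\,\d s,
\]
and $\tau_hw$ is adapted. Apply this with $(\nu a-1)h$ in place of $h$. By (\ref{norm}) and the Burkholder--Davis--Gundy, Minkowski and Cauchy--Schwarz inequalities,
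\[
\Big\|G_h\int_0^tw_s\,\d W^l_s\Big\|_a^2\le C(1+|h|^2)\int_0^t\|G_hw_s\|_a^2\,\d s .
\]
The exponential factor in (\ref{norm}) appears on both sides and cancels, so $C$ does not depend on $h$. The inequality clearly holds for $l=0$ too. Taking $h=k+h^\alpha_t$ on the block $\alpha$ and using the group property, we get
\begin{equation}\label{onestep}
\|G_k(\cI g)_t\|_a^2\le C(1+|k|^2)\sum_\alpha\int_0^t\|G_{k+h^\alpha_t-h^\alpha_s}\,g_s\|_a^2\,\d s,\qquad k\in\hh .
\end{equation}
With $k=0$ and (\ref{holder}), this shows that $\cI:\cM^c\to\cS^a$ is bounded.

\textbf{Step 2: iteration.} Suppose that $\Delta^0\in\cM^c$ and that $\Delta^N=\cI g_N$ with $|g_N|\le C|\Delta^{N-1}|$ for all $N\ge1$. Since $G_k$ preserves positivity, (\ref{onestep}) can be iterated:
\[
\|\Delta^N_t\|_a^2\le C^N\sum_{\alpha_1,\dots,\alpha_N}\int_{t>s_1>\dots>s_N>0}\ \prod_{i=1}^{N-1}(1+|k_i|^2)\ \|G_{k_N}\Delta^0_{s_N}\|_a^2\,\d s_1\cdots\d s_N,
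\]
where $s_0=t$, $k_0=0$ and $k_i=k_{i-1}+h^{\alpha_i}_{s_{i-1}}-h^{\alpha_i}_{s_i}$. By Lemma \ref{lem:growth}, the product is at most $C^N(N!)^{2\theta}$. By the same lemma and (\ref{holder}), the last factor is at most $e^{CN}\|\Delta^0_{s_N}\|_c^2$. Integration over $s_1,\dots,s_{N-1}$ contributes at most $T^{N-1}/(N-1)!$. Hence
\begin{equation}\label{iter}
\|\Delta^N\|_{\cS^a}\le C^N(N!)^{\theta-1/2}\,\|\Delta^0\|_{\cM^c}.
\end{equation}
The right side is summable in $N$, because $\theta<1/2$.

\textbf{Step 3: conclusion.} Start the Picard iteration at $0$. For $a<c'<c$, the first iterate has $\cS^{c'}$-norm at most $C(|y_0|+\|\phi(\cdot,0)\|_{\cM^c})$. Apply (\ref{iter}), with $c'$ in place of $c$, to the successive differences. The iterates converge in $\cS^a$ for every $a\in[2,c)$, and the limit satisfies the stated bound. By Step 1 it solves the equation. If $\Delta$ is the difference of two solutions in $\cM^{2+}$, then (\ref{iter}) applies to the constant sequence $\Delta^N=\Delta$ with $a=2$, and gives $\Delta=0$.
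\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}]
Let $X\in\cS^a$ with $a>2$, and put $g=\beta(\cdot,X,u)\in\cS^a$. For $k\in\cD$ write $SF=\E[F\cE(k)]$ and $k^0=1$. For $w\in\cM^2$ and $l\ge0$,
\[
S\int_0^tw_s\,\d W^l_s=\int_0^tk^l(s)\,Sw_s\,\d s .
\]
By Section 2.2, $X$ solves (\ref{state}) if and only if, for all $k\in\cD$ and all $t$,
\begin{equation}\label{ode}
SX_t=x_0+\int_0^t\Big(\sum_j(\K^*k)_j(s)A_j(s)\,SX_s+\sum_{l=0}^dk^l(s)\,Sg^l_s\Big)\d s .
\end{equation}
This linear equation has integrable coefficients. By (\ref{phase}), its fundamental matrix is $\Sigma_t=\sum_\alpha e^{\la h^\alpha_t,k\ra}\Pi_\alpha$. So (\ref{ode}) is equivalent to
\[
SX_t=\Sigma_t\Big(x_0+\sum_{l=0}^d\int_0^tk^l(s)\,\Sigma_s^{-1}Sg^l_s\,\d s\Big),\qquad t\in[0,T].
\]
Since $SG^1_hF=\E[F\,\tau_h\cE(k)]=e^{\la h,k\ra}SF$, the right side equals $S(\cG^1_tx_0+(\cI^1g)_t)$. The variables $\cE(k)$, $k\in\cD$, are total in $L^2$. Hence (\ref{state}) and (\ref{mild}) are equivalent, and Lemma \ref{lem:fwd} completes the proof.
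\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bwd}]
We again omit $\nu$, and write $\la q,g\ra=\sum_{l\ge0}\la q^l,g^l\ra$ and $L^*q=\sum_{l\ge0}(L^l)^*q^l$. By Lemma \ref{lem:fwd}, the left side of (\ref{dual}) is a bounded linear functional of $g\in\cM^c$ for every $c>2$. The dual of $\cM^c$ is $\cM^{c/(c-1)}$, by the duality of mixed Lebesgue spaces and optional projection. So exactly one $q\in\cM^{2-}$ satisfies (\ref{dual}) for all $g\in\cM^{2+}$. It remains to show that, for $q\in\cM^{2-}$, this property is equivalent to (\ref{bwd})--(\ref{class}).

The map $g\mapsto g'=LY+g$ is a bijection of $\cM^{2+}$, with inverse $g'\mapsto g'-L\cI g'$. Write $g'=\cG w$ with $w\in\cM^{2+}$, and put
\[
Z_t=\sum_{l=0}^d\int_0^tw^l_s\,\d W^l_s,\qquad\bar\xi=\T_T\xi,\qquad\bar\eta=\T(\eta+L^*q).
\]
Then $Y=\cG Z$. Thus (\ref{dual}) holds for all $g$ if and only if
\begin{equation}\label{dual2}
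\E\Big[\la\bar\xi,Z_T\ra+\int_0^T\la\bar\eta_t,Z_t\ra\,\d t\Big]=\E\int_0^T\la\T_tq_t,w_t\ra\,\d t\qquad\text{for all }w\in\cM^{2+}.
\end{equation}
We have $|\bar\xi|+\int_0^T|\bar\eta_t|\d t\in L^{2-}$. Martingale representation, with the Doob and Burkholder--Davis--Gundy inequalities, gives a unique $\bar q$ such that
\[
\bar q^0_t=\bar\xi+\int_t^T\bar\eta_s\,\d s-\sum_{l=1}^d\int_t^T\bar q^l_s\,\d W^l_s
\]
and such that $\sup_t|\bar q^0_t|$ and $(\int_0^T|\bar q^l_t|^2\d t)^{1/2}$ belong to $L^{2-}$.

For some $c>2$, both $\sup_t|Z_t|$ and $(\int_0^T|w_t|^2\d t)^{1/2}$ belong to $L^c$. The local martingale in It\^o's formula for $\la\bar q^0,Z\ra$ is therefore a martingale, and the left side of (\ref{dual2}) equals $\E\int_0^T\la\bar q_t,w_t\ra\d t$. So (\ref{dual2}) means that $\T q=\bar q$ a.e. With the version $q^0_t=\T_t^{-1}\bar q^0_t$, this is exactly (\ref{bwd})--(\ref{class}).
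\end{proof}

In the proofs of Lemmas \ref{lem:exp} and \ref{lem:avg} we use that, for each fixed $\varphi\in\cM^{3/2}$,
\begin{equation}\label{small}
\sqrt\ep\int_{I_\ep}\|\varphi_t\|_{3/2}\,\d t\le\ep\Big(\int_{I_\ep}\|\varphi_t\|^2_{3/2}\,\d t\Big)^{1/2}=o(\ep).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
All bounds below are uniform in $\Gamma$. Write $u'=u^{\ep,\Gamma}$ and $y=y[1_\Gamma]$, and let $X+\Delta$ be the state of $u'$. Lemma \ref{lem:fwd}, applied to $\phi(t,z)=\beta(t,X_t+z,u'_t)-\beta(t,X_t,u_t)$, gives $\|\Delta\|_{\cS^a}\le C_a\sqrt\ep$ for all $a$. Moreover,
\[
\Delta=\cI^1(\beta_x\Delta+g),\qquad g=\beta(\cdot,X+\Delta,u')-\beta(\cdot,X,u)-\beta_x\Delta .
\]
By (H2), $|g-1_\Gamma g^\ep|\le C(|\Delta|^2+1_{I_\ep}|\Delta|)$. A second application of Lemma \ref{lem:fwd} gives $\|\Delta-y\|_{\cS^a}\le C_a\ep$. Hence $\cQ(\Delta)=\cQ(y)+O(\ep^{3/2})$.

Now apply (\ref{dual}) to $\Delta$ and the first adjoint equation. Omitting $t$ and $q_t$ from the arguments of $\cH$, we obtain the identity
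\begin{equation}\label{exact}
\begin{aligned}
J(u')-J(u)={}&\E\big[\Phi(X_T+\Delta_T)-\Phi(X_T)-\la\Phi_x,\Delta_T\ra\big]\\
&+\E\int_0^T\big(\cH(X+\Delta,u')-\cH(X,u)-\la\cH_x,\Delta\ra\big)\d t .
\end{aligned}
\end{equation}
The last integrand equals $1_{I_\ep\times\Gamma}\,\delta\cH+\frac12\la\cH_{xx}\Delta,\Delta\ra+r_1+r_2$, where
\begin{align*}
r_1&=\cH(X+\Delta,u')-\cH(X,u')-\cH(X+\Delta,u)+\cH(X,u),\\
r_2&=\cH(X+\Delta,u)-\cH(X,u)-\la\cH_x,\Delta\ra-\tfrac12\la\cH_{xx}\Delta,\Delta\ra .
\end{align*}
The term $r_1$ vanishes outside $I_\ep$, and $\E|r_1(t)|\le C\sqrt\ep\,(1+\|q_t\|_{3/2})$ by the mean value theorem. By (\ref{small}) it contributes $o(\ep)$.

For $r_2$, fix $\varrho>0$ and put
\[
\varpi_t(\varrho)=\sup_{|z|\le\varrho}|\cH_{xx}(X_t+z,u_t)-\cH_{xx}(X_t,u_t)|\le C(1+|q_t|).
\]
Then $|r_2|\le\varpi(\varrho)|\Delta|^2+C\varrho^{-1}(1+|q|)|\Delta|^3$, and so
\[
\E\int_0^T|r_2|\,\d t\le C\ep\int_0^T\|\varpi_t(\varrho)\|_{3/2}\,\d t+C\varrho^{-1}\ep^{3/2}.
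\]
The integral on the right does not depend on $\ep$ or $\Gamma$, and it tends to $0$ with $\varrho$ by dominated convergence. Thus $r_2$ contributes $o(\ep)$. The same argument applies to the terminal term in (\ref{exact}). Therefore
\[
J(u')-J(u)=\E\Big[1_\Gamma\int_{I_\ep}\delta\cH_t\,\d t\Big]+\frac12\cQ(\Delta)+o(\ep),
\]
and we may replace $\Delta$ by $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twist}]
Write $R=R^\psi$. For $\tilde y=R^{-1}y^\psi$, equation (\ref{twist}) becomes
\[
\tilde y=\cI^1\big(R^{-1}\beta_xR\,\tilde y+R^{-1}g^\ep\big).
\]
Since $R$ is unitary, Lemma \ref{lem:fwd} gives existence, uniqueness and the uniform bound. Applied to a difference of two solutions it also gives continuity, because $\sup_t|R^\psi_t-R^{\psi'}_t|\le C\|\psi-\psi'\|_{L^2}$.

Now let $\chi=e^{\ii W(k)}$ with $k\in\cD_{t_0}$. For every $h\in\hh$,
\[
G^1_h(\chi F)=e^{-\ii\la h,k\ra}\chi\,G^1_hF .
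\]
By (\ref{phase}), $\la h^\alpha_t-h^\alpha_s,k\ra=\int_s^t\sigma_\alpha\cdot\psi$ for $t_0\le s\le t$. Also, $\chi$ is $\F_{t_0}$-measurable, so it can be taken out of It\^o integrals over $(t_0,t]$. Consequently
\[
\cI^1(\chi w)=\chi R\,\cI^1(R^{-1}w)
\]
for every $w\in\cM^{2+}$ that vanishes on $[0,t_0]$. The Picard iteration shows that $y^\psi$ vanishes on $[0,t_0]$. Taking $w=\beta_xy^\psi+g^\ep$, we see that $\chi y^\psi$ solves the equation that defines $y[\chi]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
For a given $\psi$ write $y=y^\psi$, $R=R^\psi$ and $w=\beta_xy+g^\ep$. Then
\begin{equation}\label{z}
y_t=R_t\cG^1_tz_t,\qquad z_t=\sum_{l=0}^d\int_0^t(R_s\cG^1_s)^{-1}w^l_s\,\d W^l_s .
\end{equation}
Let $M=\operatorname{Re}(yy^*)$, and let $O^\psi=M-\dg M$ be its off-diagonal part. Since the Hessians are real and symmetric,
\[
\cQ(y)=\E\Big[\la\Phi_{xx},M_T\ra+\int_0^T\la\cH_{xx},M_t\ra\,\d t\Big].
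\]

\textbf{Step 1: the diagonal blocks.} On a diagonal block the phases cancel and the two shifts coincide. So for all $\mathbb C^n$-valued random variables $F,F'$,
\[
\dg\big[(R_t\cG^1_tF)(R_t\cG^1_tF')^*\big]=\cG^2_t\dg[F(F')^*],
\]
where $\cG^2_t$ acts on complex block-diagonal matrices by the same formula as on $V_2$. Apply It\^o's formula to $zz^*$, use this identity in each term, and take real parts. The result is
\[
\dg M=\cI^2\big(\dg(\cL M+e)\big)=\cI^2\big(\dg\cL(\dg M)+\dg(\cL O^\psi+e)\big),
\]
where the symmetric matrices $e^0,\dots,e^d$ collect the terms containing $g^\ep$ and satisfy
\[
\Big|e^0-1_{I_\ep}\sum_{l=1}^d\delta\beta^l(\delta\beta^l)^\top\Big|+\sum_{l=1}^d|e^l|\le C1_{I_\ep}|\delta\beta|\,|y| .
\]
The right side has $L^3$-norm at most $C\sqrt\ep\,1_{I_\ep}(t)$, uniformly in $\psi$. Apply (\ref{dual}) to $\dg M$ and equation (\ref{adj2}), and use (\ref{small}) with $\varphi=Q$. Uniformly in $\psi$,
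\begin{equation}\label{split}
\cQ(y^\psi)=\E\int_{I_\ep}\sum_{l=1}^d\la P_t\delta\beta^l_t,\delta\beta^l_t\ra\,\d t+\Xi(O^\psi)+o(\ep),
\end{equation}
where
\[
\Xi(O)=\E\Big[\la\Phi_{xx},O_T\ra+\int_0^T\Big(\la\cH_{xx},O_t\ra+\sum_{l=0}^d\la Q^l_t,\cL^lO_t\ra\Big)\d t\Big].
\]
The functional $\Xi$ is linear and bounded on $\cS^3$, and it does not depend on $\psi$. If $r=1$, then $O^\psi=0$ and any $\mathfrak m_N$ will do. Assume from now on that $r>1$.

\textbf{Step 2: the off-diagonal blocks.} Let $t_i=t_0+i(T-t_0)/N$. For $1\le i\le N$ and $\alpha<\gamma$, condition (H1)(b) allows us to define
\[
\psi_{i\alpha\gamma}=\frac{(\sigma_\alpha-\sigma_\gamma)1_{(t_{i-1},t_i]}}{\int_{t_{i-1}}^{t_i}|\sigma_\alpha-\sigma_\gamma|^2\,\d s}.
\]
Let $\mathfrak m_N$ be the law of $\psi=\sum\vartheta_{i\alpha\gamma}\psi_{i\alpha\gamma}$, where the auxiliary parameters $\vartheta_{i\alpha\gamma}$ are independent and uniform on $[0,2\pi]$. We claim that
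\begin{equation}\label{claim}
\Big\|\int O^{\mu\psi}\,\mathfrak m_N(\d\psi)\Big\|_{\cS^3}\le CN^{-1/2},\qquad\mu\in\Z\setminus\{0\}.
\end{equation}
The integral exists in $\cS^3$ by the continuity in Lemma \ref{lem:twist}. Together with (\ref{split}), the claim proves the lemma.

Let $y$ and $z$ now correspond to $\mu\psi$. The integrands in (\ref{z}) are bounded in every $\cS^a$, uniformly in $\mu$, $\psi$ and $\ep$. Hence $\|z_t-z_s\|_a\le C_a|t-s|^{1/2}$. Since $z=0$ on $[0,t_0]$, this gives the required bound for $t\le t_1$.

For $t>t_1$, choose $i\ge1$ with $t_i<t\le t_{i+1}$, and put $F=\cG^1_tz_{t_{i-1}}$. For $\alpha<\gamma$, (\ref{holder}) gives
\[
\Big\|\Pi_\alpha y_ty_t^*\Pi_\gamma-\exp\Big(-\ii\mu\int_{t_0}^t(\sigma_\alpha-\sigma_\gamma)\cdot\psi\,\d s\Big)\Pi_\alpha FF^*\Pi_\gamma\Big\|_3\le CN^{-1/2}.
\]
By the Picard iteration, $z_{t_{i-1}}$ depends on $\psi$ only through its restriction to $(t_0,t_{i-1})$. So $F$ does not depend on $\vartheta_{i\alpha\gamma}$. The exponential equals $e^{-\ii\mu\vartheta_{i\alpha\gamma}}$ times a factor that does not depend on $\vartheta_{i\alpha\gamma}$. The second term inside the norm therefore has $\mathfrak m_N$-mean zero. Taking real parts and transposes, and summing over $\alpha<\gamma$, we obtain (\ref{claim}).
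\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
\textbf{Step 1: an invariant inner product.} By (\ref{div}), for $k\in\cD$ the function $x(t)=\E[e^{-\ii W(k)}X_t]$ satisfies
\[
\dot x=-\ii\sum_j(\K^*k)_jA_jx+\E[e^{-\ii W(k)}u_t],\qquad x(0)=0 .
\]
These equations determine $X$, and they are stable under convergence in $\cS^a$. The closed graph theorem gives $\|X_T\|_a\le C_a\|u\|_\infty$ for every $a\ge2$. By linearity we may allow complex $u$.

Let $J_1,\dots,J_4$ be the successive quarters of $[0,T]$. For a bounded, $\F_{T/4}$-measurable, $\mathbb C^n$-valued $F$, let $\mathcal XF$ be the terminal state for $u=(4/T)F1_{J_3}$. Then
\begin{equation}\label{mult}
\|\mathcal XF\|_a\le C_a\|F\|_\infty,\qquad\E[e^{-\ii W(k)}\mathcal XF]=\Psi(\K^*k)\,\E[e^{-\ii W(k)}F].
\end{equation}
Here $\Psi(\psi)$ is the average over $s\in J_3$ of the propagator from $s$ to $T$ of $\dot x=-\ii\sum_j\psi_jA_jx$. It depends only on $\psi|_{J_3\cup J_4}$, and continuously in $L^2$.

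Taking $F=e^{\ii W(k)}x$ with $k\in\cD_{T/4}$ and $x\in\mathbb C^n$, and using Lemma \ref{lem:runge}, we get $|\Psi(\psi)|\le C_2$ for all $\psi$. Step functions supported in $J_4$ produce all finite products of matrices $e^{-\ii sA_j}$, $s\in\R$. This group is therefore bounded, and it preserves some Hermitian inner product on $\mathbb C^n$. We use that inner product from now on. Each $A_j$ is then self-adjoint.

\textbf{Step 2: transfer to a torus.} Choose $\delta>0$ so that the eigenvalues of each $\delta A_j$ lie in $(-1,1)$. Choose $\eta\in(0,1)$ smaller than every gap between distinct eigenvalues of any one $\delta A_j$. Let $M=Nm$, and let $A_{(1)},\dots,A_{(M)}$ consist of $N$ repetitions of $\delta A_1,\dots,\delta A_m$. There are step functions $\psi^1,\dots,\psi^M$, supported in successive subintervals of $J_4$, such that
\[
\Psi\Big(\sum_iz_i\psi^i\Big)=e^{-\ii z_MA_{(M)}}\cdots e^{-\ii z_1A_{(1)}}=\sum_\lambda e^{-\ii z\cdot\lambda}E_\lambda,\qquad z\in\Z^M .
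\]
Here $\lambda_i$ runs through the eigenvalues of $A_{(i)}$, and $E_\lambda$ is the ordered product of the corresponding spectral projections.

Fix rationally independent numbers $\zeta_1,\dots,\zeta_M$. By Lemma \ref{lem:runge} there are $k^s_i\in\cD_{T/4}$ such that
\[
\K^*k^s_i-\psi^i-s\zeta_ie_11_{J_2}\to0\quad\text{in }L^2(T/4,T;\R^m)\text{ as }s\to\infty .
\]
Pairing with $\K(e_11_{J_2})$ shows that $|\sum_iz_ik^s_i|\to\infty$ for $z\in\Z^M\setminus\{0\}$. Hence $Z_s=(W(k^s_i))_{i\le M}$ converges in law, modulo $2\pi$, to the uniform probability on $\mathbb T^M=(\R/2\pi\Z)^M$. For $\mathbb C^n$-valued trigonometric polynomials $w$ and $\phi$, (\ref{mult}) now gives
\[
\E\big[\phi(Z_s)^*\,\mathcal X(w(Z_s))\big]\longrightarrow\int_{\mathbb T^M}\phi^*\sum_\lambda E_\lambda w(\cdot-\lambda).
\]
By H\"older's inequality and duality,
\[
\Big\|\sum_\lambda E_\lambda w(\cdot-\lambda)\Big\|_{L^a(\mathbb T^M)}\le C_a\|w\|_\infty,
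\]
with $C_a$ independent of $N$. Fej\'er approximation extends this to all bounded measurable $w$.

\textbf{Step 3: commutation.} The cubes $[0,\eta)^M-\lambda$ are disjoint in $\mathbb T^M$. Let $w$ equal an arbitrary unit vector $x_\lambda$ on each of them and $0$ elsewhere. Integrating only over $[0,\eta)^M$, we get $|\sum_\lambda E_\lambda x_\lambda|\le C_a(2\pi/\eta)^{M/a}$. Therefore
\begin{equation}\label{upper}
\sum_\lambda|E_\lambda^*x|\le C_a(2\pi/\eta)^{Nm/a}|x|,\qquad x\in\mathbb C^n .
\end{equation}

Let $V$ be the orthogonal complement of the span of the common eigenvectors of the $A_j$. It is invariant under all their spectral projections. Suppose that $V\ne\{0\}$. For each $A_j$ and each $x\ne0$, the norms of the spectral components of $x$ sum to at least $|x|$, with equality only if $x$ is an eigenvector. So for $N=1$ the left side of (\ref{upper}) exceeds $|x|$ for every nonzero $x\in V$. By compactness it is at least $\varrho|x|$ on $V$, for some $\varrho>1$. By iteration it is at least $\varrho^N|x|$ for general $N$. If $a$ is so large that $(2\pi/\eta)^{m/a}<\varrho$, this contradicts (\ref{upper}) as $N\to\infty$.

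Hence the $A_j$ have a common eigenbasis with real eigenvalues. Since they are real matrices, the basis can be chosen real.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Be} Bender C. An S-transform approach to integration with respect to a fractional Brownian motion. Bernoulli, 9 (2003), 955--983.
\bibitem{BHOS} Biagini F, Hu Y, {\O}ksendal B, Sulem A. A stochastic maximum principle for processes driven by fractional Brownian motion. Stochastic Process. Appl., 100 (2002), 233--253.
\bibitem{Br} Brenner P. The Cauchy problem for symmetric hyperbolic systems in $L_p$. Math. Scand., 19 (1966), 27--37.
\bibitem{Bu} Buckdahn R. Anticipative Girsanov Transformations and Skorohod Stochastic Differential Equations. Mem. Amer. Math. Soc., 111, no.\ 533, 1994.
\bibitem{BJ} Buckdahn R, Jing S. Peng's maximum principle for a stochastic control problem driven by a fractional and a standard Brownian motion. arXiv:1605.01666.
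\bibitem{BJ2} Buckdahn R, Jing S. Mean-field SDE driven by a fractional Brownian motion and related stochastic control problem. SIAM J. Control Optim., 55 (2017); arXiv:1605.09488.
\bibitem{CN} Cheridito P, Nualart D. Stochastic integral of divergence type with respect to fractional Brownian motion with Hurst parameter $H\in(0,\frac12)$. Ann. Inst. H. Poincar\'e Probab. Statist., 41 (2005), 1049--1081.
\bibitem{D} Davies E B. Markovian master equations. Comm. Math. Phys., 39 (1974), 91--110.
\bibitem{DSV} Dipierro S, Savin O, Valdinoci E. All functions are locally $s$-harmonic up to a small error. J. Eur. Math. Soc., 19 (2017), 957--966.
\bibitem{FHTZ} Friz P K, Horst U, Theodorakopoulos S, Zhang H. On the Pontryagin maximum principle for rough stochastic differential equations. arXiv:2610.36653.
\bibitem{GSU} Ghosh T, Salo M, Uhlmann G. The Calder\'on problem for the fractional Schr\"odinger equation. Anal. PDE, 13 (2020), 455--475.
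\bibitem{GR} Gu\`es O, Rauch J. Hyperbolic $L^p$ multipliers are translations. Comm. Partial Differential Equations, 31 (2006).
\bibitem{HoZ} Horst U, Zhang H. Pontryagin maximum principle for rough stochastic systems and pathwise stochastic control. arXiv:2503.22959.
\bibitem{HZ} Hu Y, Zhou X. Stochastic control for linear systems driven by fractional noises. SIAM J. Control Optim., 43 (2005), 2245--2277.
\bibitem{JM} Jien Y, Ma J. Stochastic differential equations driven by fractional Brownian motions. Bernoulli, 15 (2009), 846--870.
\bibitem{JL} Jing S, Le\'on J A. Semilinear backward doubly stochastic differential equations and SPDEs driven by fractional Brownian motion with Hurst parameter in $(0,1/2)$. Bull. Sci. Math., 135 (2011), 896--935.
\bibitem{LS} Lanconelli A, Scorolli R. Wong--Zakai approximations for quasilinear systems of It\^o's type stochastic differential equations. arXiv:2103.09192.
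\bibitem{LN} Le\'on J A, Nualart D. An extension of the divergence operator for Gaussian processes. Stochastic Process. Appl., 115 (2005), 481--492.
\bibitem{N} Nualart D. The Malliavin Calculus and Related Topics, 2nd ed. Springer, 2006.
\bibitem{P} Peng S. A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim., 28 (1990), 966--979.
\bibitem{PT} Pipiras V, Taqqu M S. Integration questions related to fractional Brownian motion. Probab. Theory Related Fields, 118 (2000), 251--291.
\bibitem{S} Scorolli R. Wong--Zakai approximations for quasilinear systems of It\^o's type stochastic differential equations driven by fBm with $H>1/2$. arXiv:2111.05230.
\bibitem{ZH} Zheng Y, Hu Y. The global maximum principle for optimal control of partially observed stochastic systems driven by fractional Brownian motion. SIAM J. Control Optim., 62 (2024); arXiv:2212.05334.
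\end{thebibliography}

\end{document}
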